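# On the quasi-invariance of species sampling priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Species sampling priors have full topological support under very weak conditions. We ask how far this can be strengthened from open sets to null sets, by tilting the random measure $P$ to $e^gP/\int e^g\,dP$. Consider a proper species sampling prior with infinitely many atoms and ranked weights $P_j$, and a single bounded $g$ that is not almost surely constant under the base measure. We prove that the tilted prior is singular with respect to every species sampling prior unless, with positive probability, either $\sum_j(\log P_j)^{-2}<\infty$ or $P_j\asymp j^{-1/\sigma}$ for some $0<\sigma<1$. The series condition is optimal. When the series diverges and $g$ has an absolutely continuous law, the tilted prior is dominated by a species sampling prior if and only if the original one is dominated by a Pitman–Yor prior. The weights may be arbitrarily dependent.

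**MSC 2020 subject classifications:** Primary 62F15, 60G57; secondary 60G30.

**Keywords and phrases:** Bayesian nonparametrics, exponential tilting, Pitman–Yor process, quasi-invariance, species sampling priors.

## 1. Introduction

A nonparametric prior should exclude as little as possible, and this is usually expressed through its topological support. Bissiri and Ongaro [2] prove that a proper species sampling prior has full support exactly when its largest weight can be arbitrarily small. Their criterion covers the standard priors as well as some very simple ones, so the support hardly distinguishes one law for the weights from another.

The support records only which open sets have probability zero. On a Euclidean space one can ask for more, namely that the null sets be invariant under translation. The analogue of translation for probability measures is exponential tilting, which also describes sampling with selection bias. A bounded continuous tilt leaves a full support unchanged. We ask when a tilt can also preserve the null sets, a property called *quasi-invariance*. More generally, we ask when the tilted prior can have any part in common with a species sampling prior.

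Earlier answers concern special constructions or exact invariance. The gamma and Dirichlet processes are quasi-invariant; see Tsilevich, Vershik and Yor [14] and Handa [6]. Lifshits and Shmileva [8] study quasi-invariance for other Poisson random measures. A tilted normalized stable process is again normalized stable, with a different base measure. Conversely, Ruzmaikina and Aizenman [11] and Arguin [1] show, under regularity conditions, that mixtures of the stable weight laws are the only ones exactly invariant under multiplication by i.i.d. factors and renormalization. We assume neither a Poisson structure nor invariance, only that two laws are not mutually singular. Our hypothesis involves the locations as well as the weights, so it neither contains nor is contained in that of [1, 11].

For proper priors with infinitely many atoms, a single bounded nonconstant tilt leaves just two possibilities (Theorem 2). In the first, the base measure is unchanged and $\sum_j(\log P_j)^{-2}$ converges, so that $n$ observations contain $o(\log^2n)$ species. In the second, the number of species has exact order $n^\sigma$. If the tilting function has an absolutely continuous law, the second possibility occurs only within the measure class of a Pitman–Yor prior (Theorem 4). The series condition cannot be improved: every decreasing sequence satisfying it is eventually dominated by the weights of some quasi-invariant prior (Theorem 6).

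Section 2 states these results, Section 3 applies them to the families considered in [2], and Section 4 gives their statistical meaning. The two longer proofs are in the Appendices.

## 2. General results

Let $\mathbb X$ be a Polish space and $\mathcal P$ the space of its Borel probability measures, with the weak topology. A species sampling prior with base measure $\alpha$ is the law of

$$P=\sum_{j\ge1}P_j\delta_{Z_j}+\Big(1-\sum_{j\ge1}P_j\Big)\alpha .$$

Here $\alpha\in\mathcal P$ is diffuse, the weights $P_j\ge0$ have sum at most one, and the $Z_j$ are i.i.d. from $\alpha$ and independent of the weights. We always rank the weights in nonincreasing order, which does not change the prior. As in [2], the support is *full* if it consists of all measures whose support lies in that of $\alpha$. Let $\mathcal D\subset\mathcal P$ be the set of discrete measures with infinitely many atoms.

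For a bounded Borel function $g$, put

$$T_gp(dz)=\frac{e^{g(z)}p(dz)}{\int e^g\,dp},\qquad p\in\mathcal P .$$

This is a bijection with inverse $T_{-g}$. It preserves $\mathcal D$ and is unchanged when a constant is added to $g$. The image of a prior $\Pi$ is written $T_g\Pi$.

**Definition.** A prior $\Pi$ is *quasi-invariant* if $T_g\Pi$ and $\Pi$ are equivalent for every bounded Borel $g$.

This property strengthens the one studied in [2].

**Proposition 1.** *A quasi-invariant species sampling prior with $\Pi(\mathcal D)=1$ has full support.*

*Proof.* Fix $k\ge1$ and a countable base of $\mathbb X$. Each $p\in\mathcal D$ gives positive mass to $k$ disjoint sets $A_1,\dots,A_k$ of the base. Choose rationals $q_i$ with $1\le q_ip(A_i)\le2$ and let $g=\sum_i(\log q_i)\mathbb I_{A_i}$. All atoms of $T_gp$ then have mass at most $2/k$.

Only countably many functions $g$ arise, so for one of them $T_g\Pi$ charges the event $\{P_1\le2/k\}$. By quasi-invariance, so does $\Pi$. By [2, Corollary 3], positivity of these probabilities for all $k$ is equivalent to full support. $\square$

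Our necessary conditions use just one tilt, under the following assumption.

**(H)** $\Pi$ is a species sampling prior with base measure $\alpha$ and $\Pi(\mathcal D)=1$. The function $g$ is bounded, Borel and not $\alpha$-a.s. constant.

We call $g$ *lattice* if its values lie $\alpha$-a.s. in a set $a+b\mathbb Z$. We say that $g$ *has a density* if its law under $\alpha$ is absolutely continuous. The notation $a_j\asymp b_j$ means that the ratio is eventually bounded above and below by positive constants, which may be random.

**Theorem 2.** *Assume (H). Let $\Pi'$ be any species sampling prior, with base measure $\alpha'$, and let $Q$ be a probability measure on $\mathcal P$ such that*

$$Q\ll\Pi,\qquad T_gQ\ll\Pi'.\tag{1}$$

*Then $\alpha'=T_{\sigma g}\alpha$ for some $\sigma\in[0,1)$, and the following hold $Q$-almost surely.*

- *i. If $\sigma=0$, then $\sum_j(\log P_j)^{-2}<\infty$.*
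- *ii. If $\sigma>0$, then $P_j\asymp j^{-1/\sigma}$. If moreover $g$ is not lattice, then $jP_j^\sigma$ has a limit in $(0,\infty)$.*

The proof is in Appendix A. A measure $Q$ satisfying (1) exists precisely when $T_g\Pi$ and $\Pi'$ are not mutually singular. If $T_g\Pi\ll\Pi'$, one can take $Q=\Pi$.

**Corollary 3.** *In the setting of Theorem 2, let $P$ have law $Q$ and let $K_n$ be the number of distinct values among $n$ observations from $P$. Almost surely, $K_n=o(\log^2n)$ if $\sigma=0$, and $K_n\asymp n^\sigma$ if $\sigma>0$.*

*In particular, if (H) holds and $T_g\Pi\ll\Pi$, then $\sum_j(\log P_j)^{-2}<\infty$ and $K_n=o(\log^2n)$ almost surely under $\Pi$.*

*Proof.* Let $N(t)=\#\{j:P_j\ge e^{-t}\}$. Theorem 2 gives $N(t)=o(t^2)$ if $\sigma=0$ and $N(t)\asymp e^{\sigma t}$ otherwise. By Karlin's strong law [7], $K_n/\mathbb E(K_n\mid P)\to1$ almost surely. The first claim now follows from

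$$\mathbb E(K_n\mid P)\asymp\sum_j\min\{1,nP_j\}=\int_0^\infty e^{-y}N(y+\log n)\,dy .$$

For the second, take $Q=\Pi'=\Pi$ and note that $T_{\sigma g}\alpha=\alpha$ forces $\sigma=0$. $\square$

To see that case ii. occurs, fix $0<\sigma<1$ and take a Poisson process on $\mathbb R\times\mathbb X$ with mean measure $\nu(dx,dz)=\sigma e^{\sigma x}dx\,\alpha(dz)$. Summing over its points, form

$$\sum e^{-x}\delta_z\Big/\sum e^{-x}.\tag{2}$$

The law of (2), denoted by $\mathrm{PY}_\sigma(\alpha)$, is the Pitman–Yor prior with parameters $(\sigma,0)$. It is equivalent to the one with parameters $(\sigma,\theta)$ for each $\theta>-\sigma$ [10]. Tilting moves $(x,z)$ to $(x-g(z),z)$. If $g$ is normalized by $\int e^{\sigma g}d\alpha=1$, the mapping theorem gives the known identity

$$T_g\mathrm{PY}_\sigma(\alpha)=\mathrm{PY}_\sigma(T_{\sigma g}\alpha).\tag{3}$$

When $g$ has a density, this is the only example up to absolute continuity.

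**Theorem 4.** *In the setting of Theorem 2, suppose that $\sigma>0$ and that $g$ has a density. Then $Q\ll\mathrm{PY}_\sigma(\alpha)$.*

**Corollary 5.** *Assume (H), let $g$ have a density, and suppose that $\sum_j(\log P_j)^{-2}=\infty$ almost surely. Then:*

- *i. $T_g\Pi$ is singular with respect to every species sampling prior if and only if $\Pi\perp\mathrm{PY}_\sigma(\alpha)$ for every $\sigma\in(0,1)$;*
- *ii. $T_g\Pi$ is dominated by some species sampling prior if and only if $\Pi\ll\mathrm{PY}_\sigma(\alpha)$ for some $\sigma\in(0,1)$;*
- *iii. $T_g\Pi$ is dominated by a species sampling prior with the same law of weights as $\Pi$ if and only if $\Pi$ is equivalent to $\mathrm{PY}_\sigma(\alpha)$ for some $\sigma\in(0,1)$.*

Both results are proved in Appendix B. Some restriction on $g$ is needed. Suppose that $g$ is integer valued, and multiply $\nu$ by a positive, continuous, nonconstant function of $x$ with period one. The tilt of (2) is then still a species sampling process, but $jP_j^\sigma$ oscillates.

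We now show that case i. of Theorem 2 is sharp, even if all tilts are required at once.

**Theorem 6.** *Let $(p_j)$ be a nonincreasing sequence in $(0,1)$ and let $\alpha$ be diffuse. The following are equivalent:*

- *i. There is a quasi-invariant species sampling prior with base measure $\alpha$, carried by $\mathcal D$, under which almost surely $P_j\ge p_j$ for all large $j$.*
- *ii. $\sum_j(\log p_j)^{-2}<\infty$.*

*Proof.* Corollary 3 shows that i. implies ii. Assume ii. and put $N_0(t)=\#\{j:p_j\ge e^{-t}\}$. Then

$$\sum_{k\ge0}4^{-k}N_0(2^k)\le\frac43\sum_j(\log p_j)^{-2}<\infty .$$

Hence the numbers $c_k=(1+6\cdot2^{-k}N_0(2^{k+3}))^{1/2}$ satisfy $\sum_k2^{-k}c_k^2<\infty$. Define $h(2^k)=c_k$ for $k\ge0$, interpolate linearly, and set $h(x)=c_0e^{x-1}$ for $x\le1$. Then $h>0$ and

$$\int h'(x)^2dx\le c_0^2+\sum_{k\ge0}2^{-k}(c_k^2+c_{k+1}^2)<\infty .$$

In particular, $h(x)^2=O(x)$ as $x\to\infty$.

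Take a Poisson process with mean measure $h(x)^2dx\,\alpha(dz)$. It has infinitely many points, and $\sum e^{-x}$ is finite. So (2) defines a species sampling prior $\Pi$ carried by $\mathcal D$. Its tilt arises in the same way from $h(x+g(z))^2dx\,\alpha(dz)$, and

$$\iint\big(h(x+g(z))-h(x)\big)^2dx\,\alpha(dz)\le\int g^2d\alpha\int h'(x)^2dx<\infty .$$

Poisson processes whose mean measures are equivalent and at finite Hellinger distance have equivalent laws [13]. Thus $\Pi$ is quasi-invariant.

The number of points with $2^k\le x\le2^{k+1}$ is Poisson with mean at least $2^kc_k^2/3=2^k/3+2N_0(2^{k+3})$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is eventually at least $N_0(2^{k+3})$. For large $k$, each of these points has normalized weight at least $\exp(-2^{k+2})$. Therefore $N(2^{k+2})\ge N_0(2^{k+3})$ eventually, and $N(t)\ge N_0(t)$ for all large $t$. Taking $t=-\log p_j$ gives i. $\square$

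## 3. Illustrations

Throughout this section, $g$ is bounded and not $\alpha$-a.s. constant. We say that *the tilt is singular* if $T_g\Pi$ is singular with respect to every species sampling prior.

### 3.1. Poisson–Kingman models

Homogeneous normalized random measures with independent increments have full support [2, Proposition 6]. Suppose that the Lévy measure $\rho$ has a density, and let $T$ be the total mass. The strong law for Poisson processes gives $N(t)\sim\rho(Te^{-t},\infty)$. By Theorem 2, the tilt is singular if, as $x\downarrow0$, either

- $\rho(x,\infty)\asymp\log^\beta(1/x)$ with $\beta\ge2$, or
- $\rho(x,\infty)\asymp x^{-\sigma}\log^\beta(1/x)$ with $0<\sigma<1$ and $\beta\ne0$.

Next consider the Gibbs-type prior $\mathrm{PK}(\rho_\sigma,\mu)$, obtained from the stable Lévy measure by giving the total mass the law $\mu$. It has full support for absolutely continuous $\mu$ [2], and indeed for every $\mu$ [3]. Under this prior, $jP_j^\sigma$ converges to a fixed multiple of $T^{-\sigma}$, where $T$ has law $\mu$ [9]. Let $g$ have a density. By Corollary 5, the tilted prior is dominated by a species sampling prior exactly when $\mu$ is absolutely continuous, and the tilt is singular exactly when $\mu$ is singular.

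### 3.2. Stick-breaking priors

Let the stick-breaking fractions $V_j$ be independent $\mathrm{Beta}(1,\theta j^a)$ variables, with $\theta>0$ and $0\le a<1$. All these priors have full support [2, Corollary 8], and $a=0$ is the Dirichlet case.

The variable $-\log(1-V_j)$ is exponential with rate $\theta j^a$, and $\log V_j=O(\log j)$ almost surely. Hence minus the logarithm of the $j$th stick is asymptotic to $j^{1-a}/(\theta(1-a))$. Case ii. of Theorem 2 is impossible, and the series in case i. diverges when $a\ge1/2$. The tilt is therefore singular for $1/2\le a<1$.

### 3.3. Geometric frequencies

The weights $W(1-W)^{j-1}$ of Fuentes-García, Mena and Walker [4], with $0<W<1$, satisfy the series condition. Nevertheless the tilt is singular whenever $g$ has a density, so that condition is not sufficient for a given prior.

To see this, let $\Pi'$ be a species sampling prior with base measure $\alpha'$. Choose $D$ with $\alpha(D)=1$ on which $\alpha'\ll\alpha$. Under $\Pi$, three atoms in $D$ have masses in geometric progression. Under $T_{-g}\Pi'$, this would require $g(Z_i)-2g(Z_j)+g(Z_k)$ to take a value determined by the weights, for some distinct $i,j,k$ with $Z_i,Z_j,Z_k\in D$. That event has probability zero.

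### 3.4. Finite number of species

The same argument, applied to ties, shows that the tilt is singular for equal weights $1/K$ when $K\ge2$ and $g$ has a density.

If instead the weights are Dirichlet distributed given $K$, the prior is quasi-invariant, because for fixed locations a tilt is a diffeomorphism of the open simplex. Here $\alpha$ can be replaced by any equivalent measure without changing the null sets. Thus the restriction to infinitely many atoms in Theorem 2 is necessary.

## 4. Discussion and conclusions

Nonparametric priors are sometimes combined with assumptions about selection bias that the data cannot check; see Scharfstein, Daniels and Robins [12]. Suppose that positive prior probability is given to each of two hypotheses. Under the first, the data come from $T_gP$, where $P$ has law $\Pi$. Under the second, they come from $P'$, which has law $\Pi'$. If both priors have support $\mathcal P$ and $g$ is bounded and continuous, the hypotheses allow exactly the same sampling distributions.

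Yet if $T_g\Pi\perp\Pi'$, the posterior probability of bias tends to zero or one, almost surely under the prior predictive law. This follows from martingale convergence, since the infinite sample determines its sampling distribution. The resulting certainty comes entirely from the priors. Theorem 2 shows that, for proper priors with infinitely many atoms, it can be avoided only in two regimes of the weights, although full support is available far more widely.

We have not described all quasi-invariant priors that satisfy the series condition. Unbounded tilts, and the validity of Theorem 4 for nonlattice $g$ without a density, are also not treated.

## Appendix A: Proof of Theorem 2

Under $\Pi'$, the event $\mathcal D$ depends only on the weights, and it carries $T_gQ$. After conditioning on it, we may assume $\Pi'(\mathcal D)=1$. Put $\Pi^*=T_{-g}\Pi'$. Any property that holds almost surely under $\Pi$ or under $\Pi^*$ holds almost surely under $Q$.

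For $p\in\mathcal D$ and an atom $z$ of $p$, set

$$u(z)=-\log p\{z\},\qquad v(z)=u(z)-g(z).$$

Under $\Pi$ we have $u(Z_j)=-\log P_j$. Under $\Pi^*$, write $p=T_{-g}P'$ with $P'=\sum_jP'_j\delta_{Z_j}$. Then

$$v(Z_j)=-\log P'_j+c,\tag{4}$$

where $c=\log\int e^{-g}dP'$ does not depend on $j$.

Recall that $N(t)=\#\{z:u(z)\le t\}$, so $N(t)\le e^t$ and $N(t)\to\infty$. For a Borel set $A$, put

$$M_A(t)=\#\{z\in A:v(z)\le t\},\qquad m_A(t)=\int_AN(t+g(z))\,\alpha(dz).$$

We omit the subscript when $A=\mathbb X$.

**Lemma 7.** *The measures $\alpha$ and $\alpha'$ are equivalent. For each Borel set $A$, $Q$-almost surely as $t\to\infty$, we have $M(t)\sim m(t)$ and*

$$m_A(t)=\alpha'(A)m(t)+O\big(m(t)^{2/3}\big).\tag{5}$$

*Proof.* Under $\Pi$, the probability that $A$ contains an atom is one if $\alpha(A)>0$ and zero otherwise. The same holds for $\Pi^*$ and $\alpha'$. This proves equivalence, and we may now suppose $\alpha(A)>0$.

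Under $\Pi$, given the weights, $M_A(t)$ is a sum of independent indicators with mean $m_A(t)$. Let $t_k=\min\{t:m_A(t)\ge k\}$. Whenever $t_k<t_{k+1}$, both $M_A(t_k)$ and $M_A(t_{k+1}-)$ have mean in $[k,k+1]$. By Bernstein's inequality, the probabilities that they deviate from their means by more than $k^{2/3}$ are summable. The Borel–Cantelli lemma and monotonicity give

$$M_A(t)=m_A(t)+O\big(m_A(t)^{2/3}\big).$$

This applies also to $A=\mathbb X$.

Under $\Pi^*$, (4) shows that $M_A(t)=\sum_{j\le M(t)}\mathbb I_A(Z_j)$. The law of the iterated logarithm then gives $M_A(t)=\alpha'(A)M(t)+O(M(t)^{2/3})$. All these estimates hold under $Q$, and together they imply (5). $\square$

*Proof of Theorem 2.* Each step uses (5) for at most countably many sets, and we work outside the corresponding null set.

*Step 1: the order of growth.* After adding a constant to $g$, there is $\delta>0$ such that $B=\{g\le-\delta\}$ and $\{g\ge\delta\}$ both have positive $\alpha$-measure. By (5), for large $t$,

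$$N(t-\delta)\ge m_B(t)\ge\tfrac12\alpha'(B)m(t)\ge\tfrac12\alpha'(B)\,\alpha(g\ge\delta)\,N(t+\delta).$$

Thus $N(t+y)\asymp N(t)$ uniformly for $y$ in any bounded set, and $m\asymp N$.

Let $A=\{g>0\}$ and define the signed measure $\mu=(\mathbb I_A-\alpha'(A))\alpha$. It is positive on $A$ and negative on its complement. The continuous function $s\mapsto\int e^{sg}d\mu$ tends to $\pm\infty$ as $s\to\pm\infty$, so it has a zero $\sigma$, which is nonrandom. Put

$$L(t)=e^{-\sigma t}N(t),\qquad F(t)=\int e^{\sigma g(z)}\Big(\int_0^{g(z)}L(t+y)\,dy\Big)\mu(dz).$$

The signs of $\mu$ and $g$ agree. Hence $F(t)=\int k(y)L(t+y)\,dy$ for a bounded, compactly supported function $k\ge0$ with positive integral. In particular, $F\asymp L$.

The function $F$ is locally absolutely continuous. By the choice of $\sigma$ and by (5), for almost every large $t$,

$$F'(t)=e^{-\sigma t}\int N(t+g)\,d\mu=O\big(e^{-\sigma t/3}F(t)^{2/3}\big).$$

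Equivalently,

$$(F^{1/3})'(t)=O(e^{-\sigma t/3}).\tag{6}$$

There are three cases.

- If $\sigma<0$, integrating (6) gives $F(t)=O(e^{-\sigma t})$. Then $N$ is bounded, which is impossible.
- If $\sigma=0$, it gives $N(t)=O(t^3)$.
- If $\sigma>0$, it gives $F(t)^{1/3}=\ell+O(e^{-\sigma t/3})$ for a finite $\ell\ge0$. The value $\ell=0$ would again make $N$ bounded. So $F$ has a positive limit and $N(t)\asymp e^{\sigma t}$. This means that $P_j\asymp j^{-1/\sigma}$, and summability of the weights forces $\sigma<1$.

*Step 2: the base measure.* By Step 1, $\widetilde N(s)=\int_{\mathbb R}e^{-st}N(t)\,dt$ is finite for $s>\sigma$ and tends to infinity as $s\downarrow\sigma$. For any Borel set $A$, the Laplace transform of $m_A-\alpha'(A)m$ is

$$\widetilde N(s)\Big(\int_Ae^{sg}d\alpha-\alpha'(A)\int e^{sg}d\alpha\Big).$$

By (5), $m_A-\alpha'(A)m=o(N)$, so this transform is $o(\widetilde N(s))$ as $s\downarrow\sigma$. Therefore $\alpha'=T_{\sigma g}\alpha$.

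*Step 3: the limit in the nonlattice case.* Let $\sigma>0$ and $t_i\to\infty$. By Helly's theorem, along a subsequence $L(t_i+\cdot)$ converges pointwise to a bounded function $L_\infty$ such that $e^{\sigma y}L_\infty(y)$ is nondecreasing. Apply (5) to the sets $A=\{g\le q\}$, $q\in\mathbb Q$. Step 2 and dominated convergence give, for every $y$,

$$\int_AL_\infty(y+g)\,d\alpha'=\alpha'(A)\int L_\infty(y+g)\,d\alpha'.$$

So, for each $y$, the function $z\mapsto L_\infty(y+g(z))$ is $\alpha$-a.s. constant. By Fubini's theorem, for almost every pair $(z,z')$, the number $g(z)-g(z')$ is a period of $L_\infty$, regarded as a function defined almost everywhere.

These periods form a closed subgroup of $\mathbb R$, which must be all of $\mathbb R$ if $g$ is not lattice. Then $L_\infty$ is constant almost everywhere, and hence everywhere by monotonicity of $e^{\sigma y}L_\infty(y)$. Its value is $S=\lim F/\int k$, whatever the subsequence. Thus $N(t)\sim Se^{\sigma t}$, that is, $jP_j^\sigma\to S$. This proves ii.

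*Step 4: the series.* Let $\sigma=0$, so that $\alpha'=\alpha$. Recenter $g$ to have mean zero under $\alpha$, and put $\tau^2=\int g^2d\alpha>0$ and $G=\sup|g|$. Define

$$I(t)=\sum_{z:\,u(z)\le t}u(z)^{-2},\qquad J(t)=\sum_{z:\,v(z)\le t}\frac{g(z)}{\max\{v(z),1\}} .$$

Let $E$ be the event $\{I(\infty)=\infty\}$. It is determined by $(P_j)$ under $\Pi$, and by $(P'_j)$ under $\Pi^*$ because of (4). We must show that $Q(E)=0$.

We use the following form of Kolmogorov's strong law. Suppose that $a_j>0$, $a_j\to0$ and $b_n=\sum_{j\le n}a_j^2\to\infty$. Then $\sum_ja_j^2/b_j^2<\infty$. Consequently, for bounded centered i.i.d. variables $\zeta_j$, almost surely

$$\Big|\sum_{j\le n}a_j\zeta_j\Big|+\Big|\sum_{j\le n}a_j^2\zeta_j\Big|+\sum_{j\le n}a_j^3=o(b_n).\tag{7}$$

Under $\Pi$, condition on the weights and take $a_j=-1/\log P_j$. As $j\to\infty$,

$$g(Z_j)/v(Z_j)=a_jg(Z_j)+a_j^2g(Z_j)^2+O(a_j^3).$$

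By (7), on $E$ the sum of $g/\max\{v,1\}$ over $\{u\le t\}$ is $(\tau^2+o(1))I(t)$. Passing from $\{u\le t\}$ to $\{v\le t\}$ adds only atoms with $g>0$ and removes only atoms with $g<0$. Hence

$$J(t)\ge(\tau^2+o(1))I(t).\tag{8}$$

Under $\Pi^*$, condition on $(P'_j)$ and take $a_j=-1/\log P'_j$. By (4),

$$g(Z_j)/v(Z_j)=a_jg(Z_j)-c\,a_j^2g(Z_j)+O(a_j^3).$$

The random factor $c$ is common to all terms, so (7) gives $J(t)=o(b_{M(t)})$ on $E$. Moreover $a_j\sim1/u(Z_j)$, and $v\le t$ implies $u\le t+G$. Hence

$$J(t)=o(I(t+G)).\tag{9}$$

Both (8) and (9) hold $Q$-a.s. on $E$, and they imply $I(t+G)/I(t)\to\infty$. This contradicts the bound $I(t)\le e^t/(\log P_1)^2$. So $Q(E)=0$, which proves i. $\square$

## Appendix B: Proofs of Theorem 4 and Corollary 5

Fix $0<\sigma<1$ and a bounded $g$ having a density. Normalize it by $\int e^{\sigma g}d\alpha=1$, and put $\alpha'=e^{\sigma g}\alpha$ and $G=\sup|g|$. For a point $(x,z)$, write $y=x-g(z)$. In the two coordinate systems,

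$$\nu=\sigma e^{\sigma x}dx\,\alpha(dz)=\sigma e^{\sigma y}dy\,\alpha'(dz).\tag{10}$$

Let $\Phi$ be the law of the Poisson process with mean measure $\nu$.

It is classical that a point process which is i.i.d. in every window, given the number of points there and the outside configuration, is mixed Poisson; see Georgii [5]. We shall obtain an approximate version of this property, with an error independent of the size of the window. For $s<t$, define

$$\chi_{s,t}(x)=\min\{1,e^{x-s},e^{2(t-x)}\},\qquad \pi_{s,t}=\frac{\chi_{s,t}\,\nu}{\int\chi_{s,t}\,d\nu}.$$

The *maximal correlation* of two random elements is the supremum of the correlations between square integrable functions of them.

**Lemma 8.** *There is $\kappa<1$ such that, for all $s<t$, the maximal correlation of $x$ and $y$ under $\pi_{s,t}$ is at most $\kappa$.*

*Proof.* Constants $C$ depend only on $\sigma$ and $g$ and its law $\gamma$ under $\alpha$. It suffices to prove that $\operatorname{Var}a(x)\le C\Delta$ for all square integrable $a,b$, where $\Delta=\mathbb E(a(x)-b(y))^2$.

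Under $\pi_{s,t}$, the coordinate $x$ is independent of $z$ and has density $w(x)\propto\chi_{s,t}(x)e^{\sigma x}$. The function $\log w$ is 2-Lipschitz, so

$$\iint(a(y+r)-b(y))^2w(y)\,dy\,\gamma(dr)\le e^{2G}\Delta .$$

Compare two independent values of $r$ to eliminate $b$, and change variables. This gives

$$\iint(a(x+r)-a(x))^2w(x)\,dx\,\tilde\gamma(dr)\le4e^{4G}\Delta,\tag{11}$$

where $\tilde\gamma$ is the law of the difference of two independent variables with law $\gamma$.

If $q$ is the density of $\gamma$, the density of $\tilde\gamma$ dominates the autocorrelation of $\min\{q,1\}$, which is continuous and positive at zero. Thus $\tilde\gamma$ dominates a positive multiple of Lebesgue measure on some interval $[-\delta,\delta]$. Let $\bar a$ be the convolution of $a$ with a fixed smooth probability density supported in this interval. By the Cauchy–Schwarz inequality and (11),

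$$\int\big((a-\bar a)^2+(\bar a')^2\big)w\le C\Delta .\tag{12}$$

Put $\varphi=\bar a-\bar a(t)$. On $(t,\infty)$ we have $w'\le-\sigma w$, so integration by parts gives

$$\sigma\int_t^{t'}\varphi^2w\le2\int_t^{t'}|\varphi\varphi'|w,\qquad t'>t.$$

On $(-\infty,t)$ we have $w'\ge\sigma w$ almost everywhere, and the analogous inequality holds. It follows that $\int\varphi^2w\le4\sigma^{-2}\int(\varphi')^2w$. Together with (12), this yields $\operatorname{Var}a(x)\le C\Delta$. $\square$

A *configuration* is a subset $\xi$ of $\mathbb R\times\mathbb X$ with finitely many points in each set $\{x\le r\}$. Let $\mathcal F_r$ be the $\sigma$-field generated by $\xi\cap\{x\le r\}$. We write $\|\cdot\|$ for the total variation norm, that is, the $L^1$ norm of a density.

**Proposition 9.** *Let $\Lambda_1$ be the law of a configuration $\{(x_j,Z_j)\}$, where the $Z_j$ are i.i.d. from $\alpha$ and independent of $(x_j)$. Let $\Lambda_2$ be the law of a configuration $\{(y_j+g(Z_j),Z_j)\}$, where the $Z_j$ are i.i.d. from $\alpha'$ and independent of $(y_j)$. Suppose that $\#\{j:x_j\le t\}$ and $\#\{j:y_j\le t\}$, respectively, are almost surely asymptotic to $e^{\sigma t}$.*

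*If a probability measure $\Lambda$ satisfies $\Lambda\ll\Lambda_1$ and $\Lambda\ll\Lambda_2$, then $\Lambda\ll\Phi$. If $\Lambda_1=\Lambda_2$, then both equal $\Phi$.*

*Proof.* Fix $s<t$ and write $\chi=\chi_{s,t}$ and $\pi=\pi_{s,t}$. Given $\xi$, declare each point *active*, independently, with probability $\chi(x)$. The number $n$ of active points is finite almost surely. List them in uniformly random order as $e=(e_1,\dots,e_n)$, and let $\eta$ be the configuration of the other points. Denote by $\widehat\Lambda$, $\widehat\Lambda_1$ and $\widehat\Lambda_2$ the resulting laws of $(\eta,n,e)$.

Let $\Gamma_1$ be the kernel that keeps $\eta$, $n$ and the $x$-coordinates of the active points, and redraws these points independently from $\pi(\cdot\mid x)$. Define $\Gamma_2$ in the same way with $y$ in place of $x$.

Under $\Lambda_1$, an active point with given $x$ has mark distribution $\alpha$. Under $\Lambda_2$, an active point with given $y$ has mark distribution proportional to $\chi(y+g(z))\alpha'(dz)$. By (10), these are the conditional laws under $\pi$. By independence of the marks, $\Gamma_i$ is therefore the conditional law under $\widehat\Lambda_i$ given the quantities it keeps.

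*Step 1: approximate invariance.* We claim that

$$\varepsilon_s:=\sup_{t>s}\ \max_{i=1,2}\|\widehat\Lambda\Gamma_i-\widehat\Lambda\|\longrightarrow0\qquad(s\to\infty).\tag{13}$$

Given $\varepsilon>0$, choose $r$ and a bounded $\mathcal F_r$-measurable function $\psi$ within $\varepsilon$ of $d\Lambda/d\Lambda_i$ in $L^1(\Lambda_i)$. We have $\psi(\xi)=\psi(\eta)$ unless some point in $\{x\le r\}$ is active. The probability of that event is at most

$$\int\min\big\{1,\,e^{r-s}\,\#(\xi\cap\{x\le r\})\big\}\,\Lambda_i(d\xi),$$

which is independent of $t$ and tends to zero as $s\to\infty$. For large $s$, the measure $\widehat\Lambda$ is thus within $2\varepsilon$ of $\psi(\eta)\widehat\Lambda_i$. The latter is invariant under $\Gamma_i$, and (13) follows.

*Step 2: the active points have a density.* Let $R$ be the law under which $(\eta,n)$ is distributed as under $\widehat\Lambda$, and $e$ has conditional law $\pi^n$. We use the fact that absolute continuity of joint laws passes, almost surely, to conditional laws.

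Since $g$ has a density, the $y$-coordinates of $e$ have a Lebesgue density given $(\eta,n)$ under $\widehat\Lambda_1$, and hence under $\widehat\Lambda$. Since $\widehat\Lambda\ll\widehat\Lambda_2$, the law of $e$ given $(\eta,n)$ and these coordinates is dominated by the corresponding conditional law of $\pi^n$. Finally, $y$ has an everywhere positive density under $\pi$. It follows that $\widehat\Lambda\ll R$. Write $f=d\widehat\Lambda/dR$.

*Step 3: the active points are nearly i.i.d.* Under $R$, let $E_0$ denote conditional expectation given $(\eta,n)$, and let $E_i$ denote conditional expectation given the quantities kept by $\Gamma_i$. Then $E_0f=1$, and $\widehat\Lambda\Gamma_i$ has density $E_if$. With $a_i=\sqrt{E_if}$,

$$\|\sqrt f-a_i\|_2^2\le\|f-E_if\|_1\le\varepsilon_s .$$

By Witsenhausen's theorem [15], the two coordinate vectors of $n$ i.i.d. pairs have the same maximal correlation as a single pair. Apply this and Lemma 8 conditionally on $(\eta,n)$. With $c=E_0a_1$, we obtain

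$$(1-\kappa^2)\|a_1-c\|_2^2\le\|a_1-a_2\|_2^2\le4\varepsilon_s .$$

Since $\|c\|_2\le1$ and $c^2-1=E_0(c^2-f)$,

$$\|\widehat\Lambda-R\|\le2\|f-c^2\|_1\le4\|\sqrt f-c\|_2\le\delta_s,\qquad \delta_s:=12\sqrt{\frac{\varepsilon_s}{1-\kappa^2}} .\tag{14}$$

*Step 4: letting $t\to\infty$.* Keep $s$ fixed and put $\chi_s(x)=\min\{1,e^{x-s}\}$. The law of the finite configuration $\eta_s=\eta\cap\{x<s\}$ under $\widehat\Lambda$ does not depend on $t$. Let $\Phi_s$ be the law of the union of $\eta_s$ and an independent Poisson process with mean measure $\chi_s\nu$.

Given $\xi$, the variable $n$ has variance at most its mean, and its mean is

$$\int_t^\infty2e^{2(t-r)}\,\#(\xi\cap\{x\le r\})\,dr-\sum_{(x,z)\in\xi}(1-\chi_s(x)).$$

The last sum is finite and independent of $t$. The same formula, with $\nu$ in place of $\xi$, gives $\int\chi\,d\nu$, which tends to infinity. The assumption on the counting function therefore shows that $n/\int\chi\,d\nu\to1$ in probability.

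Fix $r>s$ and let $t>r$. Then $\eta\cap\{x\le r\}=\eta_s$. Under $R$, given $(\eta,n)$, the number of active points in $\{x\le r\}$ is binomial with parameters $n$ and $\int_{\{x\le r\}}\chi_s\,d\nu\big/\int\chi\,d\nu$. Given that number, the points are i.i.d. with law proportional to $\chi_s\nu$ on this set. By the Poisson approximation to the binomial distribution, the law of the whole configuration under $R$ converges to $\Phi_s$ in total variation on $\mathcal F_r$. Using (14) and then letting $r\to\infty$, we get

$$\|\Lambda-\Phi_s\|\le\delta_s .\tag{15}$$

*Step 5: conclusion.* Call a finite random configuration *regular* if, given its size $k$, its randomly ordered points have a law dominated by $\nu^k$. Regularity is preserved by restriction, by independent thinning and by independent superposition.

By Step 2, the set of active points in $\{x<s\}$ is regular. Given $\xi$, this set equals $\xi\cap\{x<s\}$ with positive probability. So $\xi\cap\{x<s\}$ is regular under $\Lambda$, and so is its thinning $\eta_s$. Under $\Phi_s$, the restriction to $\{x<s\}$ is therefore regular, while the restriction to $\{x\ge s\}$ is an independent Poisson process with mean measure $\nu$. Since $\nu(x<s)<\infty$, this gives $\Phi_s\ll\Phi$. By (13) and (15), $\Lambda\ll\Phi$.

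If $\Lambda_1=\Lambda_2$, take $\Lambda$ equal to both. Then $\varepsilon_s=0$ for every real $s$. By (15), the restriction of $\xi$ to each set $\{x\ge s\}$ is Poisson with mean measure $\nu$. Hence $\Lambda=\Phi$. $\square$

*Proof of Theorem 4.* Let $\mathcal D_\sigma$ be the set of $p\in\mathcal D$ for which $S(p)=\lim_te^{-\sigma t}N(t)$ exists in $(0,\infty)$. For such $p$, define

$$\xi(p)=\big\{\big(-\log p\{z\}+\sigma^{-1}\log S(p),\ z\big):p\{z\}>0\big\}.$$

The number of its points in $\{x\le t\}$ is asymptotic to $e^{\sigma t}$, and $p$ is recovered from it by (2).

Since $g$ is not lattice, $Q(\mathcal D_\sigma)=1$ by Theorem 2. By Lemma 7 and the normalization of $g$, we also have $M(t)\sim m(t)\sim S(p)e^{\sigma t}$. Thus, for $Q$-almost every $p$,

$$T_gp\in\mathcal D_\sigma,\qquad S(T_gp)=S(p)\Big(\int e^g\,dp\Big)^{-\sigma}.$$

Consequently $\xi(p)$ is the image of $\xi(T_gp)$ under $(y,z)\mapsto(y+g(z),z)$.

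Let $\Lambda_1$ be the law of $\xi(P)$ under $\Pi(\cdot\mid\mathcal D_\sigma)$. Let $\Lambda_2$ be the law of the image of $\xi(P')$ under the map just described, where $P'$ has law $\Pi'(\cdot\mid\mathcal D_\sigma)$. Both $\mathcal D_\sigma$ and $S$ depend only on the weights, so these laws satisfy the assumptions of Proposition 9. By (1), both dominate the law of $\xi(p)$ under $Q$. That law is therefore dominated by $\Phi$, and applying (2) gives $Q\ll\mathrm{PY}_\sigma(\alpha)$. $\square$

*Proof of Corollary 5.* Divergence of the series rules out $\sigma=0$ in Theorem 2. Statements i. and ii. then follow from Theorem 4 and (3). The "if" part of iii. also follows from (3), because two species sampling priors with the same base measure are equivalent exactly when the laws of their ranked weights are.

For the converse in iii., statement ii. shows that the weights of $\Pi$ have a density with respect to those of some $\mathrm{PY}_\sigma(\alpha)$. Let $A$ be the set where this density is positive. Under $\Phi$, let $B_1$ and $B_2$ be the events that the ranked normalized sequences $(e^{-x})$ and $(e^{-y})$, respectively, belong to $A$.

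The hypothesis of iii. implies $\Phi(B_1\setminus B_2)=0$, while (10) gives $\Phi(B_1)=\Phi(B_2)$. Hence $\Phi(\cdot\mid B_1)=\Phi(\cdot\mid B_2)$. These two laws have the forms $\Lambda_1$ and $\Lambda_2$ of Proposition 9, so they equal $\Phi$. Thus $\Phi(B_1)=1$, and $\Pi$ is equivalent to $\mathrm{PY}_\sigma(\alpha)$. $\square$
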